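# How Many Random Features Does a Reliable Gaussian Process Sample Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy draws from a Gaussian process (GP) at $n$ points are often simulated with $D$ random Fourier features. The existing guarantee that such a draw is indistinguishable from a true one asks for $D$ of order $n^2\log n$. We determine the actual requirement. For every kernel and set of inputs, we identify the total variation error of the standard sampler up to absolute constants, under mild conditions. In the worst case the number of features needed is of order $n^{3/2}$, rising to $n^2$ if the frequencies are disclosed. We then give a new sampler that reaches error $\epsilon$ with $O(n\log^4(n/\epsilon))$ features in $\tilde O(n^2)$ time, without evaluating the kernel. No sampler that learns about the kernel only through random features can use $o(n)$ of them.

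## 1 Introduction

### 1.1 Motivation

Stephenson, Allison and Pyzer-Knapp [1] proposed that synthetic GP data be accepted as a benchmark only if no test can tell it from an exact draw. They showed that order $n^2\log n$ random Fourier features (RFF) meet this standard, which makes the method slower than a Cholesky factorisation. Their experiments converged earlier, and they suspected that the $n^2$ could be reduced.

This raises two questions. How many features does the usual sampler need? And how many are needed if we may combine them in any way we like? The answers turn out to differ by a factor of about $\sqrt n$.

### 1.2 Sampling with random features

Fix inputs $x_1,\dots,x_n\in\mathbb R^d$, $n\ge2$, with kernel matrix $K$ and noise variance $\sigma^2$. The target is $P=\mathcal N(0,A)$, where $A=K+\sigma^2I$ is assumed invertible.

A *feature* is a random matrix $Z\in\mathbb R^{n\times2}$ with $\mathbb E ZZ^T=K$. For RFF, the kernel is stationary with unit variance, $\omega$ is drawn from its spectral measure, and row $i$ of $Z$ is $(\cos\omega^Tx_i,\sin\omega^Tx_i)$. The standard sampler takes $D$ independent features and returns
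$$y=\frac1{\sqrt D}\sum_{j=1}^DZ_jw_j+\sigma\xi,$$
with $w_j$ and $\xi$ independent standard Gaussian vectors. We write $Q_D$ for the law of $y$.

Put
$$W=A^{-1/2}ZZ^TA^{-1/2},\qquad \Sigma=\mathbb EW\preceq I,\qquad M=W-\Sigma .$$
The effective dimension is $s=\operatorname{tr}\Sigma\le n$. We assume that $\operatorname{tr}W\le\rho$ almost surely, for some $\rho\ge1$. For RFF we take $0<\sigma\le1$, and then $\rho=n/\sigma^2$ is always valid.

Our results involve the covariance operator $B\mapsto\mathbb E[M\operatorname{tr}(BM)]$ on symmetric matrices. Its trace, Hilbert–Schmidt and operator norms are
$$\Lambda_1=\mathbb E\|M\|_F^2,\qquad \Lambda_2=\big(\mathbb E(\operatorname{tr}MM')^2\big)^{1/2},\qquad \Lambda_\infty=\max_{\|B\|_F=1}\operatorname{Var}\operatorname{tr}(BW),$$
where $M'$ is an independent copy of $M$. By Lemma 7,
$$\Lambda_1\le\rho s,\qquad\Lambda_2\le\rho\sqrt s,\qquad\Lambda_\infty\le\rho. \tag{1}$$
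Unless stated otherwise, $c$ and $C$ are positive absolute constants. The notation $\tilde O$ hides powers of $\log(n\rho/\epsilon)$.

### 1.3 Outline

Each norm answers a different question. Section 2 shows that $\Lambda_1$ governs the standard sampler when its features are disclosed, and $\Lambda_2$ when they are not. Section 3 gives a sampler using $\tilde O(\rho)$ features and a lower bound of order $\Lambda_\infty$ for all samplers. Section 4 shows that the three bounds in (1) are attained simultaneously, in particular by Matérn kernels. Proofs are in the appendices.

## 2 Random Fourier Features (RFF)

RFF are due to Rahimi and Recht [2]. Their accuracy has been studied entrywise [3], spectrally [4] and in Wasserstein distance for GP draws [5]. A spectral approximation needs only $\tilde O(\rho)$ features [4], but does not control total variation (TV).

The argument of [1] fixes the features and compares two Gaussians. It therefore bounds
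$$\mathrm{TV}_{\rm disc}(D)=\mathbb E\,\mathrm{TV}\Big(\mathcal N\big(0,\tfrac1D\textstyle\sum_jZ_jZ_j^T+\sigma^2I\big),\,P\Big),$$
the distance seen by a tester to whom the features are disclosed.

**Theorem 1.** We have $\mathrm{TV}_{\rm disc}(D)\le\frac32\sqrt{\Lambda_1/D}$. If $D\ge\rho^2/\Lambda_1$, then also $\mathrm{TV}_{\rm disc}(D)\ge c\min\{1,\sqrt{\Lambda_1/D}\}$.

A user of synthetic data sees only $y$, whose covariance is exactly $A$. The relevant distance is then $\mathrm{TV}(Q_D,P)$, and bounding it is a high-dimensional central limit problem. See [6] for general bounds in transport distance and [7] for Gaussian-smoothed sums. The next theorem gives matching upper and lower bounds for each individual kernel and set of inputs.

**Theorem 2.** For every $D$,
$$\mathrm{TV}(Q_D,P)\le \frac{12\Lambda_2}{D}+2n\,e^{-D/(48\rho)} .$$
If $\Lambda_2\ge8$ and $D\ge\rho$, then
$$\mathrm{TV}(Q_D,P)\ge c\min\{1,\Lambda_2/D\}.$$
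Thus $\mathrm{TV}(Q_D,P)\asymp\min\{1,\Lambda_2/D\}$ when $\Lambda_2\ge 8$ and $D\ge C\rho\log(n\rho)$. For RFF with any stationary kernel, inputs and $D$,
$$\mathrm{TV}(Q_D,P)\le \frac{Cn^{3/2}}{\sigma^2D}.$$

The proof uses Lindeberg's replacement method and Bergström's expansion [8], with half of the features supplying the smoothing for the other half. At fixed $\sigma$, $d$ and accuracy, the guaranteed cost of the unmodified RFF sampler falls from $O(n^3\log n)$ to $O(n^{5/2})$.

## 3 Poisson-Corrected Features (PCF)

The lower bound in Theorem 2 comes from the fourth cumulant of a sum of independent terms. To avoid it we make the sample and the features depend on each other. We alternate between thinning a Poisson number of fresh features according to the current vector, and redrawing the vector given the features that remain. The thinning rule is chosen so that the unknown kernel cancels from both steps.

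Poisson auxiliary variables were used for minibatch Gibbs sampling by Zhang and De Sa [9]. Chen, Chewi, Daskalakis and Rakhlin [10] use Poisson estimators for high-accuracy sampling from stochastic gradients. Their query count scales with the total variance of the gradient noise, which here would be of order $\Lambda_1$, as large as $n^2$. Dereziński [11] converts data into nearly sub-Gaussian, rather than Gaussian, vectors. Our outer loop is a noisy version of the classical polynomial sampler, for which see [12] and its references.

Fix a $C^2$ function $\psi:\mathbb R\to[\frac12,\frac32]$ with $|\psi'|\le1$, bounded second derivative, and $\psi(t)=1+t$ for $|t|\le\frac14$. Let $\eta$ be a small absolute constant and $C_0$ a large one. Set
$$L=\lceil C_0\log(n\rho/\epsilon)\rceil,\qquad \delta=\frac1{4L},\qquad\beta=1100L,\qquad N=\lceil4\rho\beta L/\eta\rceil .$$
Let $q_0,q_1,\dots$ be the Taylor coefficients at zero of
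$$q(z)=\Big(1+\frac z4-\delta\sum_{j=0}^{L-1}z^{2j}\Big)^{1/2}.$$

> **Algorithm 1: PCF sampling**
>
> 1. Let $\hat K$ be the average of $ZZ^T$ over $\lceil\rho L\rceil$ features. Put $\hat A=\hat K+\sigma^2I$ and $V_0=\hat A^{-1/2}\hat K\hat A^{-1/2}$.
> 2. Draw $g\sim\mathcal N(0,I)$ and set $b_L=q_Lg$.
> 3. For $j=L-1,\dots,0$, set $b_j=q_jg+\sqrt\delta\;\mathrm{Mult}(4b_{j+1}/\sqrt\delta)$.
> 4. Return $y=\hat A^{1/2}b_0$.
>
> **Subroutine $\mathrm{Mult}(b)$.** For a feature $Z$, let $V=\hat A^{-1/2}ZZ^T\hat A^{-1/2}$. Let $F=Vb/N$ if $b^TVb\le\eta N/2$, and $F=0$ otherwise. Start from $u=0$, repeat the following $L$ times, and return $u$.
>
> (a) Draw a $\mathrm{Poisson}(3N/2)$ number of fresh features. Keep each with probability $\frac23\psi(u^TF)$.
>
> (b) Redraw $u$ from the density proportional to $\exp(-\frac12|u|^2-u^TV_0b)\prod_{\rm kept}\psi(u^TF)$.

**Theorem 3.** Let $0<\epsilon\le\frac12$. Given only $\sigma$, $\rho$ and access to independent features, Algorithm 1 uses $O(\rho\log^4(n\rho/\epsilon))$ features and has TV error at most $\epsilon$. For RFF it can be implemented, with the same guarantee, in $\tilde O(n^2/\sigma^4)$ real-arithmetic operations beyond those that compute the features.

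The feature count uses no Fourier structure and permits $\sigma=0$. For example, $\tilde O(n)$ copies of any random vector with squared Mahalanobis norm $O(n)$ can be turned into one Gaussian vector with the same unknown second moments.

### 3.1 Optimality

Call a law of $Z$ *nearby* if its density with respect to the given law lies in $[\frac12,\frac32]$. Each nearby law has its own kernel matrix and target. The value $2\rho$ is valid for all of them, so Algorithm 1 handles them all with the same parameters.

**Theorem 4.** Suppose that a sampler sees at most $D$ features and has TV error at most $\epsilon$ for every nearby law. If $\epsilon\le c\Lambda_\infty/\rho$, then $D\ge c\Lambda_\infty$, whatever its running time.

## 4 Indistinguishability thresholds

The best test between two equally likely laws errs with probability $(1-\mathrm{TV})/2$, so our bounds translate directly into the criterion of [1]. By the number of features that the standard sampler *needs*, we mean the least $D_0$ such that its error is at most $\epsilon$ for all $D\ge D_0$.

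In this section we use RFF, and $n$ is large. Constants may depend on $\sigma$, $d$, the kernel and the input distribution.

**Lemma 5.**

(i) Let $\omega$ be uniform on $[-\pi,\pi]$ (the sinc kernel), and let the inputs be distinct integers. Then
$$\Lambda_2\asymp\sqrt{\mathcal E},\qquad \mathcal E=\#\{(i,j,k,l):x_i+x_j=x_k+x_l\}.$$
Importance sampling of the frequencies cannot reduce the order of $\Lambda_2$.

(ii) Let the kernel be Matérn with smoothness $\nu$, and put $a=d/(2\nu+d)$. Let the inputs be i.i.d. from a compactly supported density that is bounded away from zero on some ball. With probability at least $0.99$, we have $s=O(n^a)$ and $\Lambda_2\asymp n^{1+a/2}$.

In (i) the kernel matrix is always $I$. Nevertheless $\Lambda_2$ has order $n$ for $x_j=2^j$ and order $n^{3/2}$ for $x_j=j$. The number of features needed is therefore not a function of $K$.

**Corollary 6.** Consider either case (i) with $x_j=j$ and $a=1$, or case (ii) on the stated event. For all $D\ge n/\sigma^2$,
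$$\mathrm{TV}_{\rm disc}(D)\asymp\min\Big\{1,\sqrt{n^{1+a}/D}\Big\},\qquad \mathrm{TV}(Q_D,P)\asymp\min\big\{1,\,n^{1+a/2}/D\big\}.$$
For a small enough constant $\epsilon$, every sampler as in Theorem 4 needs $\Omega(n)$ features, and PCF uses $O(n\log^4n)$.

For the RBF kernel with Gaussian inputs, inequality (7) below gives $s=O(\log^dn)$ with high probability. When $d=2$, Theorem 2 then shows that $O(n\log n)$ features suffice at fixed accuracy. This is consistent with the early convergence observed in [1].

## 5 Discussion and conclusion

At fixed noise and accuracy there are three worst-case thresholds, each tight. The $n^2$ of [1] cannot be improved for the quantity bounded there. The standard sampler nevertheless becomes indistinguishable at $n^{3/2}$ features. With a different way of combining the features, $n$ are enough up to logarithms.

The running time of PCF is below the $O(n^{2.375}\log n)$ listed in [1] for preconditioned contour integral quadrature. When entries of $K$ are available, however, $\tilde O(n^2)$ time already follows by applying [13] to $\mathcal N(0,A^{-1})$ and multiplying by $A$. The contribution of Theorem 3 is that features alone suffice, in essentially the least possible number. Theorem 4 says nothing about samplers that may evaluate the kernel. Appendix E tabulates the bounds, and Appendix F lists open questions.

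## Appendix A: Bounding the total variation distance

We write $\|\cdot\|_1$ for the total mass norm of a signed measure, so that TV is half the norm of the difference. Convolution with a probability measure does not increase this norm.

### A.1 Known results

**(F1)** [14] If $I+S\succeq0$, then $\mathrm{TV}(\mathcal N(0,I+S),\mathcal N(0,I))$ lies between $\frac1{100}$ and $\frac32$ times $\min\{1,\|S\|_F\}$.

**(F2)** We have $\|M\|\le\rho$ and $\mathbb EM^2\preceq\rho I$. The matrix Bernstein inequality [15] therefore gives, for $D'\le D$ and $0<t\le1$,
$$\Pr\Big(\Big\|\frac1D\sum_{j\le D'}M_j\Big\|>t\Big)\le2n\,e^{-t^2D/(3\rho)}.$$

**(F3)** A polynomial $h$ of degree four in a Gaussian vector has $\|h\|_{L^4}\le9\|h\|_{L^2}$ by hypercontractivity [16]. Hölder's inequality then gives $\|h\|_{L^1}\ge\|h\|_{L^2}/81$.

**(F4)** [16] If $\pi$ is $\lambda$-strongly log-concave, then every law $m$ satisfies the Talagrand and log-Sobolev inequalities
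$$\frac\lambda2\mathcal W_2^2(m,\pi)\le \mathrm{KL}(m\|\pi)\le\frac1{2\lambda}\mathbb E_m\Big|\nabla\log\frac{dm}{d\pi}\Big|^2,$$
where $\mathcal W_2$ is the Wasserstein distance.

**(F5)** [13] Let $\Phi$ be smooth and $\lambda$-strongly convex on $\mathbb R^n$, with $\partial_i^2\Phi\le\ell$ for all $i$. One step of the random-scan Gibbs sampler for $\pi\propto e^{-\Phi}$ multiplies $\mathrm{KL}(\cdot\|\pi)$ by at most $1-\lambda/(n\ell)$.

### A.2 The three norms

Let $\operatorname{Sym}$ denote symmetrisation of a tensor over all its indices. Put
$$T=\operatorname{Sym}\mathbb E[M\otimes M],\qquad U^2=\mathbb E(\operatorname{tr}WW')^2=\mathbb E\|Z^TA^{-1}Z'\|_F^4 .$$

**Lemma 7.** The bounds (1) hold, $\|M\|_F^2\le2\rho^2$, and
$$\|T\|_F\le\Lambda_2\le U\le7\|T\|_F+4 .$$

*Proof.* First, $\Lambda_1\le\mathbb E\operatorname{tr}W^2\le\rho s$. Cauchy–Schwarz gives $(\operatorname{tr}BW)^2\le\operatorname{tr}W\cdot\operatorname{tr}(B^2W)$, so $\Lambda_\infty\le\rho$. The remaining bound in (1) follows from $\Lambda_2^2\le\Lambda_1\Lambda_\infty$. Since $\operatorname{tr}W\Sigma\ge0$, we have $\|M\|_F^2\le\|W\|_F^2+\|\Sigma\|_F^2\le2\rho^2$.

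Symmetrisation is an orthogonal projection, so $\|T\|_F\le\Lambda_2$. As operators on matrices, $0\preceq\mathbb E[M\otimes M]\preceq\mathbb E[W\otimes W]$, so $\Lambda_2\le U$.

For the last inequality we use the identity, valid for symmetric $B$ and $B'$,
$$\langle\operatorname{Sym}(B\otimes B),B'\otimes B'\rangle=\tfrac13(\operatorname{tr}BB')^2+\tfrac23\operatorname{tr}[(BB')^2].$$
Let $s_2=\operatorname{tr}\Sigma^2$. Since $\operatorname{tr}[(WW')^2]\ge0$, the identity gives $\|\operatorname{Sym}\mathbb E[W\otimes W]\|_F\ge U/\sqrt3$. Hence $\|T\|_F\ge U/\sqrt3-s_2$.

The matrix $\Sigma^{1/2}W\Sigma^{1/2}$ is positive semidefinite of rank at most two. Thus $\mathbb E\operatorname{tr}[(W\Sigma)^2]\ge\frac12\mathbb E(\operatorname{tr}W\Sigma)^2\ge s_2^2/2$, and
$$s_2\|T\|_F\ge\langle T,\Sigma\otimes\Sigma\rangle\ge\tfrac23\big(\mathbb E\operatorname{tr}[(W\Sigma)^2]-\operatorname{tr}\Sigma^4\big)\ge\tfrac13s_2^2-\tfrac23s_2 .$$
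So $s_2\le3\|T\|_F+2$, and $U\le\sqrt3\,(4\|T\|_F+2)$. ∎

### A.3 The effect of one feature

Let $1+h_\alpha$ be the density of the mixture $\mathbb E\,\mathcal N(0,I+\alpha M)$ with respect to $\mathcal N(0,I)$.

**Lemma 8.** If $0<\alpha\rho\le\frac12$, then $\|h_\alpha\|_{L^1}\le\sqrt2\,\alpha^2\Lambda_2$. If moreover $\alpha\rho\le c$ and $\Lambda_2\ge8$, then $\|h_\alpha\|_{L^1}\ge c\,\alpha^2\Lambda_2$.

*Proof.* If $y\sim\mathcal N(0,I+S)$, then $\mathbb E\exp(v^Ty-\frac12|v|^2)=\exp(\frac12v^TSv)$. The left side generates the expected Hermite tensors of $y$. Comparing coefficients, the odd Hermite components of the density vanish, and the component of degree $2k$ is linear in $\operatorname{Sym}S^{\otimes k}$, with squared $L^2$ norm
$$\binom{2k}k4^{-k}\|\operatorname{Sym}S^{\otimes k}\|_F^2.$$
For $S=\alpha M$ we have $\|S\|_F^2\le\frac12$. These expansions therefore converge in $L^2$, uniformly in $M$, and may be averaged.

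Since $\mathbb EM=0$, the component of $h_\alpha$ of degree two vanishes. For $k\ge2$, using $|\operatorname{tr}MM'|\le2\rho^2$, the component of degree $2k$ has squared norm at most
$$\alpha^{2k}\|\mathbb EM^{\otimes k}\|_F^2=\alpha^{2k}\,\mathbb E(\operatorname{tr}MM')^k\le\alpha^4\Lambda_2^2\,(2\alpha^2\rho^2)^{k-2}.$$
Summing over $k$ proves the upper bound.

The components with $k\ge3$ have total $L^2$ norm at most $2\alpha^3\rho\Lambda_2$. The quartic component has $L^2$ norm $\sqrt{3/8}\,\alpha^2\|T\|_F$, and Lemma 7 gives $\|T\|_F\ge\Lambda_2/14$ when $\Lambda_2\ge8$. The lower bound follows from (F3) and the triangle inequality. ∎

Define $\mu_\tau=\mathbb E\,\mathcal N(0,\tau W)$ and $\gamma_\tau=\mathcal N(0,\tau\Sigma)$. For $\tau\rho\le\frac18$,
$$(\mu_\tau-\gamma_\tau)*\mathcal N(0,\tfrac14I-\tau\Sigma)=\mathbb E\,\mathcal N(0,\tfrac14I+\tau M)-\mathcal N(0,\tfrac14I).$$
By scaling, this measure has norm $\|h_{4\tau}\|_{L^1}$. A further convolution with $\gamma_\tau$ gives
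$$\big\|(\mu_\tau-\gamma_\tau)*\mathcal N(0,\tfrac14I)\big\|_1\le16\sqrt2\,\tau^2\Lambda_2. \tag{2}$$

## Appendix B: Random Fourier Features

Multiply all samples by $A^{-1/2}$, which preserves TV. The target becomes $\mathcal N(0,I)$. Given the features, the sample has law $\mathcal N(0,I+\Delta)$, where $\Delta=\frac1D\sum_jM_j$.

*Proof of Theorem 1.* We have $\mathbb E\|\Delta\|_F^2=\Lambda_1/D$, so (F1) gives the upper bound. If $D\ge\rho^2/\Lambda_1$, then
$$\mathbb E\|\Delta\|_F^4\le\frac{3\Lambda_1^2}{D^2}+\frac{2\rho^2\Lambda_1}{D^3}\le\frac{5\Lambda_1^2}{D^2}.$$
By the Paley–Zygmund inequality, $\|\Delta\|_F^2\ge\Lambda_1/(2D)$ with probability at least $1/20$. Now apply (F1). ∎

*Proof of Theorem 2.*

**Upper bound.** The claim is trivial for $D<8\rho$, so assume $D\ge8\rho$. With $\tau=1/D$, the two laws are $\mu_\tau^{*D}*\mathcal N(0,I-\Sigma)$ and $\gamma_\tau^{*D}*\mathcal N(0,I-\Sigma)$. Put $D_1=\lceil D/2\rceil$ and $D_2=D-D_1$.

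Condition on the first $D_1$ features. Their contribution together with the noise is Gaussian, with covariance
$$I-\frac{D_2}D\Sigma+\frac1D\sum_{j\le D_1}M_j .$$
By (F2), this dominates $\frac14I$ outside an event of probability $2ne^{-D/(48\rho)}$. When it does, $\mathcal N(0,\frac14I)$ is a convolution factor of the conditional law. We can then replace the other $D_2$ copies of $\mu_\tau$ by $\gamma_\tau$ one at a time. By (2), each replacement costs at most $8\sqrt2\,\Lambda_2/D^2$ in TV.

After these replacements, the Gaussian terms and the noise have total covariance $I-\frac{D_1}D\Sigma\succeq\frac14I$. The first $D_1$ copies can therefore be replaced at the same cost each. Adding the $D$ costs and the probability of the exceptional event proves the bound.

For RFF, put $r=D/\rho$. The stated bound $C\sqrt n/r$ is trivial if $r\le\sqrt n$. Otherwise $2ne^{-r/48}\le2r^2e^{-r/48}\le C/r$, and $\Lambda_2/D\le\sqrt n/r$ by (1).

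**Lower bound.** For $0<t\le\frac18$, apply the map $y\mapsto\sqrt t\,y+\sqrt{1-t}\,\xi'$, with $\xi'$ an independent standard Gaussian. It preserves the target and cannot increase TV. Put $\tau=t/D$, $\mu=\mu_\tau$, $\gamma=\gamma_\tau$ and $G=\mathcal N(0,I-t\Sigma)$. The two laws become $\mu^{*D}*G$ and $\gamma^{*D}*G$. Writing convolution as a product,
$$\mu^D-\gamma^D=D(\mu-\gamma)\gamma^{D-1}+(\mu-\gamma)^2\sum_{j=0}^{D-2}(D-1-j)\,\mu^j\gamma^{D-2-j}.$$

Let $\theta=t^2\Lambda_2/D$, and note that $\tau\rho\le t$ because $D\ge\rho$. After convolution with $G$, the first term has norm exactly $D\|h_\tau\|_{L^1}$. By Lemma 8 this is at least $c\theta$ when $t\le c$.

The measure $G$ contains two factors $\mathcal N(0,\frac14I)$. Applying (2) twice, the second term has norm at most $\binom D2(16\sqrt2\,\tau^2\Lambda_2)^2\le256\,\theta^2$. Therefore
$$2\,\mathrm{TV}(Q_D,P)\ge c\theta-256\,\theta^2.$$
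Take $t=c'\min\{1,\sqrt{D/\Lambda_2}\}$ with $c'$ a small enough constant. Then $\theta=c'^2\min\{1,\Lambda_2/D\}$, and the right side is at least $c\theta/2$. ∎

## Appendix C: Poisson-Corrected Features

Call a quantity *negligible* if it is at most $(n\rho L)^Ce^{-cL}$, with constants independent of $C_0$. Once $C_0$ is large, a sum of polynomially many negligible quantities is at most $\epsilon$.

Put $X=\hat A^{-1/2}A\hat A^{-1/2}-I$. By (F2), $\|A^{-1/2}\hat AA^{-1/2}-I\|\le\frac1{10}$ outside an event of negligible probability. We condition on an outcome of step 1 for which this holds. Then
$$\|X\|\le\tfrac18,\qquad\operatorname{tr}V\le2\rho,\qquad\mathbb EV\preceq2I,\qquad X=\mathbb EV-V_0. \tag{3}$$

### C.1 Multiplication with Gaussian error

**Lemma 9.** Let $b$ be a centred Gaussian vector with covariance at most $\beta I$. Then $\mathbb E_b\,\mathrm{TV}\big(\mathrm{Mult}(b),\mathcal N(Xb,I)\big)$ is negligible.

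*Proof.* Fix $b$ for now. Since $Vbb^TV\preceq(b^TVb)V$, the definition of $F$ gives
$$FF^T\preceq\frac\eta{2N}V,\qquad\text{and hence}\qquad N\,\mathbb EFF^T\preceq\eta I. \tag{4}$$

**The stationary law.** Define
$$\pi(u)\propto\exp\Big(-\tfrac12|u|^2-u^TV_0b+N\,\mathbb E\psi(u^TF)\Big).$$
By (4), $\pi$ is $\frac12$-strongly log-concave when $\eta$ is small.

The features kept in step (a) form a Poisson process whose intensity is $N\psi(u^TF)$ times the law of a feature. Call its distribution $\Pi_u$. Relative to the Poisson process with intensity $N$ times that law, $\Pi_u$ has density
$$\exp\big(N-N\,\mathbb E\psi(u^TF)\big)\prod_{\rm kept}\psi(u^TF).$$
On multiplying by $\pi(u)$, the expectation cancels, leaving the density in step (b). So (a) and (b) are the two conditional distributions of the joint law $\pi(du)\Pi_u$, and each round preserves $\pi$.

**Convergence.** The KL divergence between Poisson processes with intensities $\lambda_1$ and $\lambda_2$ is
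$$\int\Big(\lambda_1\log\frac{\lambda_1}{\lambda_2}-\lambda_1+\lambda_2\Big)\le\int\frac{(\lambda_1-\lambda_2)^2}{\lambda_2}.$$
Since $\psi\ge\frac12$ and $|\psi'|\le1$, it follows from (4) that
$$\mathrm{KL}(\Pi_u\|\Pi_v)\le2N\,\mathbb E\big((u-v)^TF\big)^2\le2\eta|u-v|^2 .$$
Let $m$ and $m^+$ be the laws of $u$ before and after a round. Apply data processing to step (b), and joint convexity of KL along an optimal coupling of $m$ and $\pi$ to step (a). With (F4), this gives
$$\mathrm{KL}(m^+\|\pi)\le2\eta\,\mathcal W_2^2(m,\pi)\le8\eta\,\mathrm{KL}(m\|\pi). \tag{5}$$

We have $|\nabla\log\pi(0)|\le3\rho|b|$, so strong log-concavity gives $\mathbb E_\pi|u|^2\le C(n+\rho^2|b|^2)$. Use the first inequality of (5) for the first round, and both inequalities afterwards, with $\eta\le\frac1{16}$. The output satisfies
$$\mathrm{KL}(\mathrm{Mult}(b)\|\pi)\le C2^{-L}(n+\rho^2|b|^2),$$
which is negligible on average over $b$.

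**Comparison with the Gaussian.** By (3), the gradients of the log-densities of $\mathcal N(Xb,I)$ and $\pi$ differ at $u$ by
$$\mathbb E_V\big[Vb-N\psi'(u^TF)F\big].$$
The bracket has norm at most $4\rho|b|$. It vanishes outside the event
$$\mathcal B=\{b^TVb>\eta N/2\}\cup\{|u^TVb|>N/4\}.$$
By (F4) and Jensen's inequality,
$$\mathbb E_b\,\mathrm{KL}\big(\mathcal N(Xb,I)\,\|\,\pi\big)\le16\rho^2\,\mathbb E\big[|b|^2\mathbf 1_{\mathcal B}\big], \tag{6}$$
where $u=Xb+\xi$, with $b$, $V$ and $\xi\sim\mathcal N(0,I)$ independent.

A nonnegative quadratic form in a centred Gaussian vector exceeds $L$ times its mean with probability at most $2e^{-L/4}$. Conditioning on $V$, we obtain $b^TVb\le2\rho\beta L$ and $u^TVu\le4\rho\beta L$ except with probability $4e^{-L/4}$. These bounds imply $b^TVb\le\eta N/2$ and, by Cauchy–Schwarz, $|u^TVb|\le\eta N\le N/4$. Thus $\Pr(\mathcal B)\le4e^{-L/4}$, and (6) is negligible by Cauchy–Schwarz.

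Pinsker's inequality and the triangle inequality complete the proof. ∎

### C.2 Proof of Theorem 3

**Accuracy.** On the closed complex unit disc, $|z/4-\delta\sum_{j<L}z^{2j}|\le\frac12$. So $q$ is analytic on a neighbourhood of the disc, and $|q|\le2$ on the disc. Cauchy's estimate gives $|q_j|\le2$.

Put $Y=4X$, so that $\|Y\|\le\frac12$. Consider the ideal run in which $\mathrm{Mult}(b)$ has law exactly $\mathcal N(Xb,I)$. In that run $b_j=q_jg+Yb_{j+1}+\sqrt\delta\,\xi_j$, with independent standard Gaussian vectors $\xi_j$. Hence
$$b_j=\sum_{l=j}^Lq_lY^{l-j}g+\sqrt\delta\sum_{l=j}^{L-1}Y^{l-j}\xi_l .$$
Each $b_j$ is a centred Gaussian with covariance at most $17I$. Every argument passed to Mult therefore has covariance at most $(16\cdot17/\delta)I\preceq\beta I$.

Couple the actual and ideal runs one call at a time. By Lemma 9, they differ with negligible probability. In the ideal run, $b_0$ has covariance
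$$\Big(\sum_{l\le L}q_lY^l\Big)^2+\delta\sum_{l<L}Y^{2l}=q(Y)^2+\delta\sum_{l<L}Y^{2l}+O(2^{-L})=I+X+O(2^{-L}),$$
with errors in operator norm. Since $\hat A^{1/2}(I+X)\hat A^{1/2}=A$, (F1) shows that the output is at negligible distance from $P$.

**Number of features.** There are $L^2$ rounds in total. We stop with an arbitrary output if a round requests more than $2N$ features, which has negligible probability. The total is $O(NL^2)=O(\rho L^4)$.

**Running time for RFF.** Here $\rho=n/\sigma^2$. Store each vector $b$ as $\bar b=\hat A^{-1/2}b$. Then $b^TVb=|Z^T\bar b|^2$ and $u^TVb=\bar u^TZZ^T\bar b$, and the output is $\hat A\bar b_0$. No matrix square root is needed.

In these coordinates, step (b) asks for a draw from $e^{-\Phi}$, where
$$\Phi(\bar u)=\tfrac12\bar u^T\hat A\bar u+\bar u^T\hat K\bar b-\sum\log\psi\big(\bar u^TZZ^T\bar b/N\big)$$
and the sum runs over the kept features that were not truncated. Drawing $\bar g$ is the special case $\bar b=0$.

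By (F2), outside a negligible event the features of each round satisfy $\sum V\preceq CNI$. Then (4) gives $\sum FF^T\preceq C\eta I$. Since $(\log\psi)''$ is bounded, for small $\eta$ we have
$$\tfrac12\hat A\preceq\nabla^2\Phi\preceq\tfrac32\hat A$$
everywhere. Also $\hat A\succeq\sigma^2I$ and $\hat A_{ii}=1+\sigma^2$. So (F5) applies with $\lambda=\sigma^2/2$ and $\ell=3$.

Start the coordinate Gibbs sampler from $\mathcal N(0,I)$. By (F4), its initial KL divergence is polynomial in $n$, $\rho$, $L$ and $|b|$. After $O(nL/\sigma^2)$ updates the error is negligible, and we add it to the error in Lemma 9.

If we maintain $Z^T\bar u$ for the $O(N)$ features involved, evaluating $\Phi$ or its derivative along a coordinate costs $O(N)$. Along each coordinate, the second derivative lies in $[\frac12,3]$. Thus $O(L)$ gradient steps locate the conditional mode to within a constant, and rejection sampling from a Gaussian envelope then succeeds within $O(L)$ trials, both outside a negligible event.

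The total cost is $\tilde O(nN/\sigma^2)=\tilde O(n^2/\sigma^4)$. ∎

### C.3 Proof of Theorem 4

Let $B$ be a top eigenvector of the covariance operator, with $\|B\|_F=1$, and put $f=\operatorname{tr}(BM)$. Then $\mathbb Ef=0$, $\mathbb Ef^2=\Lambda_\infty$ and $|f|\le\sqrt2\rho$. With $\theta=1/(3\rho)$, the law with density $1+\theta f$ is nearby.

Under this law, the whitened target covariance is $I+\theta\,\mathbb E[fW]=I+\theta\Lambda_\infty B$. Since $\theta\Lambda_\infty\le1$, (F1) shows that the two targets are at distance at least $\theta\Lambda_\infty/100$.

The KL divergence of the nearby feature law from the given one is at most their $\chi^2$ divergence, $\theta^2\Lambda_\infty$. By Pinsker's inequality, the sampler's two output laws are at distance at most $\theta\sqrt{D\Lambda_\infty/2}$. Hence
$$\frac{\theta\Lambda_\infty}{100}\le2\epsilon+\theta\sqrt{D\Lambda_\infty/2}.$$
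For $\epsilon\le\theta\Lambda_\infty/400$, this forces $D\ge\Lambda_\infty/20000$. ∎

## Appendix D: Indistinguishability thresholds

By Lemma 7, $(U-4)/7\le\Lambda_2\le U$, so it is enough to estimate $U$.

*Proof of Lemma 5(i).* Here $A=(1+\sigma^2)I$. With $S(t)=\sum_je^{itx_j}$,
$$\operatorname{tr}WW'=\frac{|S(\omega-\omega')|^2+|S(\omega+\omega')|^2}{2(1+\sigma^2)^2}.$$
Both $\omega-\omega'$ and $\omega+\omega'$ are uniform modulo $2\pi$, and the mean of $|S|^4$ is $\mathcal E$. Thus $U^2\asymp\mathcal E\ge n^2$.

Now let $p$ be the uniform density. Draw frequencies from a density $\tilde p$ instead, and multiply the features by $\sqrt{p/\tilde p}$. Put $r=p^2/\tilde p$, so that $\int r\ge1$ by Cauchy–Schwarz. The Fourier coefficients of $|S|^4$ are nonnegative, so
$$U^2\ge c\iint r(\omega)r(\omega')\,|S(\omega-\omega')|^4\,d\omega\,d\omega'\ge c\,\mathcal E\Big(\int r\Big)^2\ge c\,\mathcal E .\qquad∎$$

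*Proof of Lemma 5(ii).*

**The effective dimension.** Suppose that $|x_j|\le R$ for all $j$. Given $\Omega>0$, let $m=\lceil e^2\Omega R+\log n\rceil$. Let $H$ be the orthogonal projection onto the vectors obtained by evaluating polynomials of degree less than $m$ at the inputs.

For $|\omega|\le\Omega$, Taylor's theorem approximates each $e^{i\omega^Tx_j}$ to within $(\Omega R)^m/m!\le1/n$, so $\|(I-H)Z\|_F^2\le1$. For other $\omega$ this quantity is at most $n$. Since $\Sigma\preceq I$ and $\Sigma\preceq K/\sigma^2$,
$$s\le\operatorname{tr}H+\sigma^{-2}\,\mathbb E\|(I-H)Z\|_F^2\le m^d+\sigma^{-2}\big(1+n\Pr(|\omega|>\Omega)\big). \tag{7}$$
For the RBF kernel with Gaussian inputs, take $\Omega$ and $R$ of order $\sqrt{\log n}$ to obtain $s=O(\log^dn)$.

The Matérn spectral density satisfies $p(\omega)\asymp(1+|\omega|)^{-(2\nu+d)}$. Take $\Omega=n^{1/(2\nu+d)}$ and $R$ constant. Then (7) gives $s=O(n^a)$, and (1) gives $\Lambda_2=O(n^{1+a/2})$.

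**The lower bound on $U$.** Let $\zeta_\omega=(e^{i\omega^Tx_j})_j$ and $\Gamma(\omega,\omega')=\zeta_\omega^*A^{-1}\zeta_{\omega'}$. Then $|\Gamma|\le2\|Z^TA^{-1}Z'\|_F$, so $U^2\ge\mathbb E|\Gamma|^4/16$.

Let $f$ be the input density. Choose a nonzero, smooth, compactly supported $\chi$ with $0\le\chi\le f$, and set
$$(v_\omega)_j=\frac{\chi(x_j)}{f(x_j)}\,e^{i\omega^Tx_j}.$$
The quantity $v_\omega^*\zeta_\omega$ does not depend on $\omega$. By the law of large numbers, it is at least $cn$ with probability tending to one.

Averaging over the inputs and using the rapid decay of the Fourier transform $\hat\chi$, we find for $\Omega\le|\omega|\le2\Omega$ that
$$\mathbb E\,v_\omega^*Av_\omega\le2n+n^2\int|\hat\chi(\omega-\omega')|^2p(\omega')\,d\omega'\le Cn .$$
Apply Markov's inequality first over the inputs and then over this shell. With probability at least $0.995$, we have $v_\omega^*Av_\omega\le C'n$ on at least half of the shell by volume. For those $\omega$, Cauchy–Schwarz gives
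$$\Gamma(\omega,\omega)\ge\frac{|v_\omega^*\zeta_\omega|^2}{v_\omega^*Av_\omega}\ge cn .$$

Furthermore, $|\Gamma(\omega,\omega')-\Gamma(\omega,\omega)|\le\sigma^{-2}nR\,|\omega-\omega'|$. So $|\Gamma(\omega,\omega')|\ge cn/2$ for all $\omega'$ within a constant distance of such an $\omega$. In this region $p\asymp1/n$, and therefore
$$U^2\ge c\,n^4\,\Omega^d\,n^{-2}=c\,n^{2+a}.\qquad∎$$

*Proof of Corollary 6.* In both cases $\rho\asymp n$, $s=O(n^a)$ and $\Lambda_2\asymp n^{1+a/2}$. Combining $\Lambda_2^2\le\Lambda_1\Lambda_\infty$ with (1) forces $\Lambda_1\asymp n^{1+a}$ and $\Lambda_\infty\asymp n$. Now apply Theorems 1–4. The exponential term in Theorem 2 matters only when $D\ge\Lambda_2$. In that range $D/\rho\ge cn^{a/2}$, so the term is $O(\rho/D)=O(\Lambda_2/D)$. ∎

## Appendix E: Summary of algorithms

The table gives worst-case bounds over stationary kernels and inputs, for fixed $\sigma$ and $d$, and TV error $\epsilon$ below a small constant.

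| Method | Features | Time |
|---|---|---|
| RFF, guarantee of [1] | $O(n^2\log n/\epsilon^2)$ | $O(n^3\log n/\epsilon^2)$ |
| RFF, frequencies disclosed | $\Theta(n^2/\epsilon^2)$ | $O(n^3/\epsilon^2)$ |
| RFF | $\Theta(n^{3/2}/\epsilon)$ | $O(n^{5/2}/\epsilon)$ |
| PCF | $O(n\log^4(n/\epsilon))$ | $\tilde O(n^2)$ |
| Any sampler using features alone | $\Omega(n)$ | |

## Appendix F: Further work

The constants and logarithmic factors in PCF have not been optimised, and the algorithm has not been tested numerically. Theorems 3 and 4 match up to logarithms when $\Lambda_\infty$ has order $\rho$, which covers the worst case and the Matérn family. The optimal count for feature laws with $\Lambda_\infty\ll\rho$ remains open.
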